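# A Minty–Browder theorem for mappings with the Cartesian $P_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a variational inequality over a finite product of nonempty bounded closed convex subsets of reflexive Banach spaces has a solution whenever its mapping is norm continuous and has the Cartesian $P_0$-property. No norm compactness or weak continuity is assumed. In its own block each component need only be hemicontinuous, so the case of one block is the theorem of Browder, Hartman and Stampacchia. As consequences, norm coercive mappings of this class are surjective, and Browder's fixed point theorem extends to continuous self-maps of such products in Hilbert spaces that, for each pair of points, do not expand some block in which the points differ. The classical proof is unavailable, because the Tikhonov trajectory can converge weakly to a point that is not a solution. For a smooth finite-dimensional second-order cone complementarity problem the trajectory can also be bounded without converging, which answers a question of Pan and Chen. We obtain a strongly convergent sequence by adding to the Tikhonov term at most $2^m$ vanishing penalty terms, where $m$ is the number of blocks.

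*Keywords:* Cartesian $P_0$-property; Variational inequality; Minty–Browder theorem; Tikhonov regularization; Second-order cone complementarity problem; Fixed point

## 1. Introduction

Let $X_1,\dots,X_m$ be real reflexive Banach spaces, let $C_j\subseteq X_j$ be nonempty closed convex sets, and put $X=X_1\times\cdots\times X_m$ and $C=C_1\times\cdots\times C_m$. Given $F=(F_1,\dots,F_m)$ with $F_j:C\to X_j^*$, we study the variational inequality VI$(C,F)$: find $x\in C$ such that

$$\langle F_j(x),u-x_j\rangle\ge 0\qquad\text{for all }u\in C_j,\quad j=1,\dots,m. \tag{1}$$

If each $C_j$ is a second-order cone $\{(t,v):t\ge\|v\|\}$ in a Hilbert space, then (1) is the second-order cone complementarity problem (SOCCP); see [19], and [6] for infinite-dimensional cones. If $C=X$, it is the equation $F(x)=0$.

The mapping $F$ has the *Cartesian $P_0$-property* if, for all distinct $x,y\in C$, there is an index $j$ with

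$$x_j\ne y_j\qquad\text{and}\qquad\langle F_j(x)-F_j(y),\,x_j-y_j\rangle\ge0. \tag{2}$$

For $m=1$ this is monotonicity, and for scalar blocks it defines the $P_0$-functions of Moré and Rheinboldt [18]. The class also contains all block triangular mappings with monotone diagonal parts, whatever their couplings. Much work in finite dimensions asks how much of monotone theory survives under (2); see [10,11], and Pan and Chen [19] for the SOCCP.

For a monotone hemicontinuous mapping, the following three facts are basic.

- (a) If $C$ is bounded, then VI$(C,F)$ has a solution [3,12].
- (b) If $C=X$ and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then $F$ is surjective [17,20,24].
- (c) In a Hilbert space, if VI$(C,F)$ is solvable, then the solutions $x(\varepsilon)$ of VI$(C,F+\varepsilon I)$ converge to a solution as $\varepsilon\downarrow0$ [5].

In finite dimensions, (a) holds for every continuous mapping by Brouwer's theorem. In infinite dimensions continuity is not enough [13]. One relies instead on Minty's observation that weak limits of approximate solutions are solutions. Brezis's pseudomonotone operators [1] are designed to retain this property, and the weighted monotonicity conditions on product sets in [15] retain Minty's reformulation. Surjectivity under sign conditions is studied in [2]. The closest results on the fixed point side concern maps that are nonexpansive for a product norm [14], or that have a Lipschitz matrix of spectral radius one [7].

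In these conditions on product sets, the way in which the blocks are compared is fixed in advance. In (2), the index $j$ changes with the pair of points, and nothing is required of the remaining blocks. To our knowledge, it was not known whether (a) and (b) hold under (2).

We show that they do, for any finite number of blocks and under a continuity hypothesis, Condition C, that is weaker than norm continuity. Section 3 solves the regularized problems. Section 4 shows that (c) fails even for a smooth finite-dimensional SOCCP with a bounded trajectory, which answers the last question in [19, Section 7]. It also shows that Minty's observation fails under (2). Section 5 contains the main result, Theorem 5.1, which extends (a). Its proof corrects the regularization repeatedly, in such a way that the set of nonconvergent blocks never recurs. Section 6 extends (b) and gives the applications to complementarity problems and fixed points.

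Throughout, $\to$ and $\rightharpoonup$ denote norm and weak convergence, and "compact" refers to the norm topology. We write $x=(x_j,x_{-j})$ to single out the $j$th block. With $N_{C_j}$ the normal cone, we put

$$A_j(x):=F_j(x)+N_{C_j}(x_j),\qquad A(x):=A_1(x)\times\cdots\times A_m(x).$$

Thus $r_j\in A_j(x)$ means that $\langle F_j(x)-r_j,u-x_j\rangle\ge0$ for all $u\in C_j$, and (1) reads $0\in A(x)$.

## 2. Preliminaries

Applying (2) to points that differ in one block shows that each $F_j(\cdot,x_{-j})$ is monotone. We use the following continuity hypothesis.

**Condition C.** For every $j$:

- (C1) for each $u\in C_j$, the map $x_{-j}\mapsto F_j(u,x_{-j})$ is norm-to-norm continuous;
- (C2) for each $x\in C$ and $u\in C_j$, the function $t\mapsto\langle F_j(x_j+t(u-x_j),x_{-j}),u-x_j\rangle$ is continuous on $[0,1]$.

Every norm continuous $F$ satisfies Condition C. For $m=1$, (C1) is void and (C2) follows from hemicontinuity.

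Neither (1), (2) nor Condition C depends on the choice of equivalent norms. By Troyanski's theorem we may therefore assume that each $X_j$ and $X_j^*$ is locally uniformly convex; see [22] and [24, Chapter 32]. The duality map $J_j:X_j\to X_j^*$, which is the derivative of $\frac12\|\cdot\|^2$, then has the following standard properties [24, Chapter 32]. We write $J=(J_1,\dots,J_m)$. In a Hilbert space, $J$ is the identity.

**Property 2.1.** *The map $J_j$ is norm continuous and monotone, with $\|J_ju\|=\|u\|$ and $\langle J_ju,u\rangle=\|u\|^2$. If $\langle J_ju^k-J_ju,u^k-u\rangle\to0$, then $u^k\to u$.*

A *compact box* is a product $K=K_1\times\cdots\times K_m$ of nonempty compact convex sets $K_j\subseteq C_j$. Let $P_{K_j}$ be the metric projection onto $K_j$. It is single-valued by strict convexity and continuous by compactness. We use the classical penalty operator (see [16])

$$H^K_j(u):=J_j(u-P_{K_j}u),\qquad H^K(x):=(H^K_1(x_1),\dots,H^K_m(x_m)).$$

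**Property 2.2.** *The map $H^K_j$ is continuous and monotone, $\|H^K_j(u)\|=\operatorname{dist}(u,K_j)$, and*

$$\langle H^K_j(u),u-v\rangle\ge\operatorname{dist}(u,K_j)^2\qquad\text{for all }v\in K_j. \tag{3}$$

**Proof.** Write $P=P_{K_j}$. The projection satisfies $\langle J_j(u-Pu),Pu-v\rangle\ge0$ for $v\in K_j$, which gives (3). With $a=u-Pu$ and $a'=u'-Pu'$, the same inequality gives

$$\langle H^K_j(u)-H^K_j(u'),u-u'\rangle\ge\langle J_ja-J_ja',a-a'\rangle\ge0.$$

The remaining assertions follow from Property 2.1. □

The next lemma is well known. It is the theorem of Debrunner and Flor [9], applied to finite subsets and followed by weak compactness.

**Lemma 2.1.** *Let $D$ be a nonempty bounded closed convex subset of a reflexive space $Y$, and let $M:D\to Y^*$ be monotone. Then some $u^*\in D$ satisfies $\langle M(u),u-u^*\rangle\ge0$ for all $u\in D$.*

**Lemma 2.2.** *Suppose that $F$ has the Cartesian $P_0$-property and satisfies Condition C.*

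(a) *If $r_j\in A_j(x)$ and $s_j\in A_j(y)$, then*

$$\langle F_j(x)-F_j(y),x_j-y_j\rangle\le\langle r_j-s_j,x_j-y_j\rangle.$$

(b) *If $r\in A(x)$, $s\in A(y)$ and $x\ne y$, then $x_j\ne y_j$ and $\langle r_j-s_j,x_j-y_j\rangle\ge0$ for some $j$.*

(c) *If $x^k\to x$, $r^k\in A(x^k)$ and $r^k\to0$, then $x$ solves* VI$(C,F)$.

**Proof.** Part (a) is the monotonicity of the normal cone, and (b) follows from (a) and (2). For (c), let $u\in C_j$. Monotonicity in the $j$th block gives

$$\langle F_j(u,x^k_{-j}),u-x^k_j\rangle\ge\langle F_j(x^k),u-x^k_j\rangle\ge\langle r^k_j,u-x^k_j\rangle.$$

By (C1), $\langle F_j(u,x_{-j}),u-x_j\rangle\ge0$. Replace $u$ by $x_j+t(u-x_j)$, divide by $t$, and let $t\downarrow0$, using (C2). □

## 3. Existence of regularized solutions

In this section, $C$ is bounded, and $F$ has the Cartesian $P_0$-property and satisfies Condition C.

**Definition 3.1.** A *regularizer* is a mapping $G(x)=(G_1(x_1),\dots,G_m(x_m))$ in which each $G_j:C_j\to X_j^*$ is continuous and monotone, and

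$$\langle G_j(u^k)-G_j(u),u^k-u\rangle\to0\quad\Longrightarrow\quad u^k\to u. \tag{4}$$

A sequence $\{G^k\}$ of regularizers is *vanishing* if $\sup_{x\in C}\|G^k(x)\|\to0$.

Taking constant sequences in (4) shows that each $G_j$ is strictly monotone. For $\varepsilon>0$ and $v\in X$, the mapping $\varepsilon J(\cdot-v)$ is a regularizer. A regularizer remains one when a constant, or a term $\delta H^K$ with $\delta\ge0$, is added to it.

The auxiliary sequence in the next proof is adapted from [10, Proposition 3.4] and [19, Proposition 3.2].

**Lemma 3.1.** *Let $x^k,x\in C$, and suppose that $x^k\not\to x$. Then there are an index $j$ and a subsequence along which*

$$\inf_k\|x^k_j-x_j\|>0\qquad\text{and}\qquad\liminf_{k\to\infty}\langle F_j(x^k)-F_j(x),x^k_j-x_j\rangle\ge0. \tag{5}$$

**Proof.** Pass to a subsequence along which $\|x^k_j-x_j\|$ is bounded away from zero for $j$ in a nonempty set $V$, and tends to zero for $j\notin V$. Define $y^k_j=x_j$ for $j\in V$, and $y^k_j=x^k_j$ otherwise. Then $y^k\to x$, and $x^k$ and $y^k$ differ exactly in the blocks of $V$. By (2), along a further subsequence there is a fixed $j\in V$ with

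$$\langle F_j(x^k)-F_j(y^k),x^k_j-x_j\rangle\ge0.$$

Since $y^k_j=x_j$, (C1) gives $F_j(y^k)\to F_j(x)$. As $C$ is bounded, (5) follows. □

**Lemma 3.2.** *Let $G$ be a regularizer and let $x^k,x\in C$. Suppose that, for each $j$, either $x^k_j\to x_j$, or there are $b^k_j\to b_j$ with*

$$b^k_j-G_j(x^k_j)\in A_j(x^k),\qquad b_j-G_j(x_j)\in A_j(x).$$

*Then $x^k\to x$.*

**Proof.** Otherwise take $j$ and a subsequence as in Lemma 3.1. The second alternative must hold for this $j$, so Lemma 2.2(a) gives

$$\langle F_j(x^k)-F_j(x),x^k_j-x_j\rangle\le-\langle G_j(x^k_j)-G_j(x_j),x^k_j-x_j\rangle+o(1).$$

By (5) and monotonicity, the pairing on the right tends to zero. Then (4) gives $x^k_j\to x_j$, contrary to (5). □

**Theorem 3.1.** *For every regularizer $G$, the problem* VI$(C,F+G)$ *has a unique solution $x(G)$. The map $b\mapsto x(G-b)$ is continuous on $X^*$.*

**Proof.** A solution $x$ satisfies $-G(x)\in A(x)$. Uniqueness therefore follows from Lemma 2.2(b) and strict monotonicity. Continuity follows from Lemma 3.2.

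We prove existence by induction on $m$, using a nonlinear form of the Schur complement argument in [19, Proposition 2.1]. Fix the last block at $u\in C_m$. The first $m-1$ components satisfy our hypotheses, so their regularized problem has a unique solution $z(u)$. For $m=1$, $z(u)$ is void. By Lemma 3.2, $z$ is continuous.

Put $R(u)=F_m(u,z(u))$. For $u\ne u'$, apply (2) to $(u,z(u))$ and $(u',z(u'))$. No index $j<m$ satisfies (2), by Lemma 2.2(a) and the strict monotonicity of $G_j$. Hence the index is $m$, and $R$ is monotone.

Let $u^*$ be given by Lemma 2.1 for $R+G_m$. For $u\in C_m$, put $d=u-u^*$ and $u_t=u^*+td$. For $0<t<s\le1$,

$$0\le\langle F_m(u_t,z(u_t))+G_m(u_t),d\rangle\le\langle F_m(u_s,z(u_t))+G_m(u_s),d\rangle.$$

Let $t\downarrow0$, using (C1), and then $s\downarrow0$, using (C2). This gives $\langle R(u^*)+G_m(u^*),d\rangle\ge0$, so $(u^*,z(u^*))$ is a solution. □

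A penalty term of fixed size makes the regularized solutions relatively compact.

**Proposition 3.1.** *Let $\{G^k\}$ be vanishing, let $K$ be a compact box, and let $\delta>0$. Then $w^k:=x(G^k+\delta H^K)$ has a norm convergent subsequence.*

**Proof.** Pass to a subsequence along which $v^k_j:=P_{K_j}w^k_j\to v_j$ for every $j$. Let $w:=x(\delta J(\cdot-v))$. We claim that $w^k\to w$.

If not, take $j$ and a subsequence as in Lemma 3.1, and put $a^k=w^k_j-v^k_j$ and $a=w_j-v_j$. By Lemma 2.2(a),

$$\begin{aligned}
\langle F_j(w^k)-F_j(w),w^k_j-w_j\rangle
&\le-\langle G^k_j(w^k_j)+\delta J_ja^k-\delta J_ja,\;w^k_j-w_j\rangle\\
&=-\delta\langle J_ja^k-J_ja,a^k-a\rangle+o(1).
\end{aligned}$$

By (5) and Property 2.1, $a^k\to a$. Hence $w^k_j\to w_j$, contrary to (5). □

## 4. Behaviour of the solution path

For a monotone mapping, existence now follows by letting $\varepsilon\downarrow0$ in $x(\varepsilon):=x(\varepsilon J)$. We give two examples of what goes wrong under (2).

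Pan and Chen [19, Section 7] ask whether a bounded trajectory of a Cartesian $P_0$ SOCCP must converge. For polynomial $P_0$ complementarity problems on the orthant it does [21]. For smooth mappings it need not. Oscillation of the kind used below is familiar from vanishing discount limits [23].

**Example 4.1.** Let $C=\mathcal K^{n_1}\times\mathcal K^{n_2}$ be a product of second-order cones of any dimensions $n_1,n_2\ge1$, and write $x_j=(t_j,v_j)\in\mathbb R\times\mathbb R^{n_j-1}$. Put

$$f(t)=\operatorname{sign}(t-1)\,e^{-1/|t-1|},\qquad g(t)=f(t)\Big(2+\sin\frac1{1-t}\Big),\qquad f(1)=g(1)=0.$$

Put also $h(t)=0$ for $t\le3$ and $h(t)=e^{-1/(t-3)}$ for $t>3$. These functions are bounded and $C^\infty$. Define

$$F_1(x)=(f(t_1),v_1),\qquad F_2(x)=(h(t_2)+g(t_1),v_2).$$

Since $f$ and $h$ are nondecreasing, the first block in which two points differ satisfies (2). The growth hypothesis of [19], Condition A, holds vacuously, because $\|F_j(x)\|\le\|x_j\|+4$. The solution set is nonempty and bounded: it is given by $v_1=0$, $v_2=0$, $t_1=1$ and $0\le t_2\le3$.

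The relation $\varepsilon=e^{-1/s}/(1-s)$ is an increasing bijection from $s\in(0,1)$ onto $\varepsilon\in(0,\infty)$. The point with

$$v_1=0,\qquad v_2=0,\qquad t_1=1-s,\qquad t_2=(1-s)\big(2+\sin(1/s)\big)$$

lies in $C$ and satisfies $F(x)+\varepsilon x=0$. By Lemma 2.2(b), it is the only regularized solution. The trajectory is bounded, and as $\varepsilon\downarrow0$ its coordinate $t_2$ accumulates at every point of $[1,3]$.

In Example 4.1 every accumulation point is still a solution. In a Hilbert space, it can happen that no weak accumulation point is one.

**Example 4.2.** Let $C_1=C_3=[0,1]$, and let $C_2$ be the closed unit ball of $L^2(0,1)$. With $s=1-x_1$, define

$$F_1(x)=x_1-1,\qquad F_2(x)(\tau)=(\tau^2+s)\,x_2(\tau)-\sqrt s\,\mathbf 1_{(0,s)}(\tau),\qquad F_3(x)=x_3-\|x_2\|^2.$$

This mapping is continuous, and the first block in which two points differ satisfies (2) with strict inequality. The unique solution is $(1,0,0)$. The regularized solution is given by

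$$s=\frac{\varepsilon}{1+\varepsilon},\qquad x_2(\tau)=\frac{\sqrt s\,\mathbf 1_{(0,s)}(\tau)}{\tau^2+s+\varepsilon},\qquad x_3=\frac{\|x_2\|^2}{1+\varepsilon}.$$

Here $s/(s^2+s+\varepsilon)\le\|x_2\|\le s/(s+\varepsilon)$, so $\|x_2\|\to\frac12$. The supports shrink, so $x_2\rightharpoonup0$. Therefore

$$F(x(\varepsilon))=-\varepsilon x(\varepsilon)\to0,\qquad x(\varepsilon)\rightharpoonup(1,0,\tfrac14),$$

and the weak limit is not a solution. In particular, $F$ is not pseudomonotone in the sense of [1].

**Remark 4.1.** (a) Replace $F_1$ by $0$ in Example 4.2. There is then exactly one solution for each $s\in[0,1]$. It has $x_3\ge\frac14$ for $s>0$, and $x_3=0$ for $s=0$. So the solution set is disconnected, even in the weak topology, in contrast to the finite-dimensional theory [11, Section 3.6]. This also shows that the solution map $z$ in the proof of Theorem 3.1 can be discontinuous when the regularizer is removed.

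(b) Monotonicity of each component in its own block does not suffice for existence. Let $T$ be a continuous self-map without fixed points of the closed unit ball $B$ of $\ell^2$ [13]. Then $F(x)=(x_1-Tx_2,\;x_2-x_1)$ is strongly monotone in each block. A solution on $B\times B$ would satisfy $x_1=Tx_2$ and $x_2=x_1$, so there is none.

## 5. A corrected regularization method

We keep the assumptions of Section 3. The following construction acts on whole sequences of regularizers. It is a method of proof and is not intended as a numerical algorithm.

**Procedure 5.1.**

**(S.0)** Put $G^k=J/k$, and let $K$ consist of one point of $C$.

**(S.1)** For $l=1,2,\dots$, choose a norm accumulation point $w^l$ of $\{x(G^k+H^K/l)\}_k$. Choose $k_1<k_2<\cdots$ such that

$$\widetilde G^l:=G^{k_l}+H^K/l\quad\text{and}\quad q^l:=x(\widetilde G^l)\quad\text{satisfy}\quad\|q^l-w^l\|\le1/l.$$

**(S.2)** Pass to a subsequence in $l$ along which $q^l\rightharpoonup\bar q$, and along which each $\{q^l_j\}$ either converges in norm or has no norm convergent subsequence. Let $W$ be the set of indices of the second kind. If $W=\emptyset$, stop.

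**(S.3)** Put

$$\widetilde K_j=\begin{cases}\overline{\operatorname{conv}}\,\big(K_j\cup\{q^l_j:\ l\text{ in the subsequence}\}\big),&j\notin W,\\ \operatorname{conv}\big(K_j\cup\{\bar q_j\}\big),&j\in W.\end{cases}$$

Replace $\{G^k\}$ by the retained subsequence of $\{\widetilde G^l\}$, replace $K$ by $\widetilde K$, and go to (S.1).

Each step can be carried out. The points $w^l$ exist by Proposition 3.1, and $\{\widetilde G^l\}$ is vanishing because $H^K$ is bounded on $C$. The subsequence in (S.2) is obtained by reflexivity and by treating the blocks one at a time. Finally, $\widetilde K$ is a compact box, because the closed convex hull of a relatively compact set is compact.

The next definition describes what later regularizers retain of an earlier unsuccessful pass.

**Definition 5.1.** Let $\{G^k\}$ be vanishing and let $K$ be a compact box. The pair $(\{G^k\},K)$ *records* a nonempty set $V\subseteq\{1,\dots,m\}$ if there are $p^k\in C$ and $r^k\in A(p^k)$ such that

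- (a) for $j\notin V$, we have $p^k_j\in K_j$ and $r^k_j=-G^k_j(p^k_j)$ for all $k$;
- (b) for $j\in V$, we have $r^k_j\to0$ and $p^k_j\rightharpoonup\bar p_j$ for some $\bar p_j\in K_j$.

**Lemma 5.1.** *The pair produced in* (S.3) *records $W$. It also records every set recorded by the preceding pair.*

**Proof.** For $W$, use the points $q^l$ and the elements $-\widetilde G^l(q^l)\in A(q^l)$.

Suppose that the preceding pair records $V$ by means of $p^k$ and $r^k$. Use $p^{k_l}$ and $r^{k_l}$ along the retained subsequence. For $j\notin V$, the operator $H^K_j$ vanishes at $p^{k_l}_j\in K_j$, so $r^{k_l}_j=-\widetilde G^l_j(p^{k_l}_j)$. The other requirements persist because $K\subseteq\widetilde K$. □

The following lemma replaces Minty's observation.

**Lemma 5.2.** *Suppose that $(\{G^k\},K)$ records $V$, and let $\delta>0$. If $w$ is a norm accumulation point of $\{x(G^k+\delta H^K)\}_k$, then $w_j\in K_j$ for some $j\in V$.*

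**Proof.** Put $y^k=x(G^k+\delta H^K)$ and $s^k=-(G^k+\delta H^K)(y^k)$, so that $s^k\in A(y^k)$. Let $p^k$ and $r^k$ be as in Definition 5.1. We claim that for each $k$ there is $j\in V$ with

$$\langle s^k_j-r^k_j,\;y^k_j-p^k_j\rangle\ge0. \tag{6}$$

If $y^k=p^k$, any $j\in V$ will do. Otherwise, Lemma 2.2(b) gives an index $j$ that satisfies (6) and has $y^k_j\ne p^k_j$. If $j\notin V$, then $H^K_j(p^k_j)=0$, and hence

$$r^k_j=-(G^k_j+\delta H^K_j)(p^k_j).$$

In that case (6) contradicts the strict monotonicity of $G^k_j+\delta H^K_j$. This proves the claim.

Pass to a subsequence along which $y^k\to w$ and (6) holds with one fixed $j\in V$. Then

$$s^k_j-r^k_j\to-\delta H^K_j(w_j),\qquad y^k_j-p^k_j\rightharpoonup w_j-\bar p_j.$$

The first convergence is in norm, so we may pass to the limit in (6). This gives $\langle H^K_j(w_j),w_j-\bar p_j\rangle\le0$. Since $\bar p_j\in K_j$, inequality (3) yields $\operatorname{dist}(w_j,K_j)=0$. □

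We can now prove the main result.

**Theorem 5.1.** *Let $C_1,\dots,C_m$ be nonempty bounded closed convex subsets of reflexive Banach spaces. Suppose that $F$ has the Cartesian $P_0$-property on $C$ and satisfies Condition C. Then* VI$(C,F)$ *has a solution.*

*More precisely, there are $N\le2^m$ compact boxes $K^1\subseteq\cdots\subseteq K^N$, and positive sequences $\varepsilon_k,\delta_{1,k},\dots,\delta_{N,k}$ tending to zero, such that*

$$x\Big(\varepsilon_kJ+\sum_{i=1}^N\delta_{i,k}H^{K^i}\Big)$$

*converges in norm to a solution.*

**Proof.** Consider a pass through (S.1) and (S.2). Let $W$ be the set it produces, and let $V$ be the set produced by any earlier pass. By Lemma 5.1, the current pair $(\{G^k\},K)$ records $V$.

By Lemma 5.2, for each $l$ there is $j\in V$ with $w^l_j\in K_j$. Some $j\in V$ occurs for infinitely many $l$ in the subsequence retained in (S.2). Since $K_j$ is compact and $q^l_j-w^l_j\to0$, the retained sequence $\{q^l_j\}$ has a norm convergent subsequence. Hence $j\notin W$, and so $W\ne V$.

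The sets produced in (S.2) are therefore pairwise distinct. There are only $2^m-1$ nonempty subsets of $\{1,\dots,m\}$, so the procedure stops after $N\le2^m$ passes.

At the last pass, $q^l\to\bar q$, and the elements $-\widetilde G^l(q^l)\in A(q^l)$ tend to zero. By Lemma 2.2(c), $\bar q$ solves VI$(C,F)$. Each pass adds one penalty term, so the final regularizers have the stated form. □

**Remark 5.1.** (a) The existence assertion holds for nonempty weakly compact convex sets $C_j$ in arbitrary Banach spaces. By [8], there are reflexive spaces $Y_j$ and bounded linear injections $\iota_j:Y_j\to X_j$ such that $C_j$ lies in the image of the unit ball. The sets $\iota_j^{-1}(C_j)$ are bounded, closed and convex. The mapping with components $\iota_j^*F_j(\iota_1y_1,\dots,\iota_my_m)$ inherits (2) and Condition C, and the image of any of its solutions solves (1).

(b) Suppose that $F_j$ is the partial gradient of a cost function $\theta_j$ with respect to $x_j$. Under the hypotheses of Theorem 5.1, the game with costs $\theta_j$ and strategy sets $C_j$ has a Nash equilibrium. The costs need not be weakly continuous in the strategies of the other players.

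## 6. Unbounded sets, surjectivity and fixed points

The sets $C_j$ may now be unbounded. We first show that a nonempty bounded set of approximate solutions forces an exact solution.

**Theorem 6.1.** *Suppose that $F$ has the Cartesian $P_0$-property and satisfies Condition C. Assume that, for some open convex neighbourhood $U$ of $0$ in $X^*$, the set*

$$\Sigma:=\{x\in C:\ A(x)\cap U\ne\emptyset\}$$

*is nonempty and bounded. Then* VI$(C,F)$ *has a solution.*

**Proof.** Choose $x^0\in\Sigma$ and $r^0\in A(x^0)\cap U$. Put $d(x)=\max_j\|x_j-x^0_j\|$, and choose $R$ such that $d\le R-1$ on $\Sigma$. The set $D=\{x\in C:d(x)\le R\}$ is a product of bounded closed convex sets. Its normal cone agrees with that of $C$ wherever $d<R$. In this proof, $x(G)$ refers to the problem on $D$.

By Theorem 5.1, there is a vanishing sequence $\{G^k\}$ such that $x(G^k)$ converges to a solution $x^*$ of VI$(D,F)$. Put

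$$b^k=G^k(x^0)+r^0,\qquad x^k(t)=x(G^k-tb^k),\quad0\le t\le1.$$

By Theorem 3.1, this is a continuous path from $x^k(0)=x(G^k)$ to $x^k(1)=x^0$. Whenever $d(x^k(t))<R$, we have

$$tr^0+\big[tG^k(x^0)-G^k(x^k(t))\big]\in A(x^k(t)).$$

The bracket tends to zero uniformly in $t$, and the segment $[0,r^0]$ is a compact subset of $U$. For large $k$, therefore, $d(x^k(t))<R$ implies $x^k(t)\in\Sigma$.

Thus the continuous function $t\mapsto d(x^k(t))$ omits the interval $(R-1,R)$ and vanishes at $t=1$. It follows that $d(x(G^k))\le R-1$. Hence $d(x^*)<R$, and $x^*$ solves VI$(C,F)$. □

**Corollary 6.1.** *Let $F:X\to X^*$ have the Cartesian $P_0$-property and satisfy Condition C. If $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then $F(X)=X^*$.*

**Proof.** Given $b\in X^*$, apply Theorem 6.1 to $F-b$. Take for $U$ an open ball about $0$ that contains $F(0)-b$. □

The next corollary applies in particular to the SOCCP over finitely many second-order cones of arbitrary dimension. Part (b) is the Hilbert space counterpart of [19, Theorem 3.1], and it does not need Condition A of that paper. For finite dimensions, see also [11, Section 3.5].

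**Corollary 6.2.** *Let the $X_j$ be Hilbert spaces, and give $X$ the Hilbert product norm. Suppose that $F$ has the Cartesian $P_0$-property and satisfies Condition C.*

(a) *If $\|x-P_C(x-F(x))\|\to\infty$ as $\|x\|\to\infty$ in $C$, then* VI$(C,F)$ *has a solution.*

(b) *If $F$ is bounded on bounded sets, then* VI$(C,F+\varepsilon I)$ *has a unique solution for every $\varepsilon>0$.*

**Proof.** (a) If $r\in A(x)$, then $x=P_C(x-F(x)+r)$, and so $\|x-P_C(x-F(x))\|\le\|r\|$. Hence Theorem 6.1 applies with $U$ any sufficiently large ball.

(b) Uniqueness follows from Lemma 2.2(b). By Theorem 6.1, applied to $F+\varepsilon I$ with a large ball, it suffices to show that $\{x^k\}$ is bounded whenever some sequence $r^k\in A(x^k)+\varepsilon x^k$ is bounded.

Suppose not. Along a subsequence, $\|x^k_j\|\to\infty$ for $j$ in a nonempty set $V$, and the other blocks are bounded. Fix $x^0\in C$. Let $y^k_j=x^0_j$ for $j\in V$, and $y^k_j=x^k_j$ otherwise. By (2), along a further subsequence there is a fixed $j\in V$ with

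$$0\le\langle F_j(x^k)-F_j(y^k),x^k_j-x^0_j\rangle\le\langle r^k_j-\varepsilon x^k_j-F_j(y^k),x^k_j-x^0_j\rangle.$$

Since $\{F_j(y^k)\}$ is bounded, the right-hand side tends to $-\infty$, a contradiction. □

Finally, we extend Browder's fixed point theorem [4].

**Corollary 6.3.** *Let $C_1,\dots,C_m$ be nonempty bounded closed convex subsets of Hilbert spaces, and let $T:C\to C$ be continuous. Suppose that, for all distinct $x,y\in C$, there is an index $j$ with*

$$x_j\ne y_j\qquad\text{and}\qquad\|T_j(x)-T_j(y)\|\le\|x_j-y_j\|. \tag{7}$$

*Then $T$ has a fixed point.*

**Proof.** By the Cauchy–Schwarz inequality, $F=I-T$ satisfies (2). Let $x$ be the solution given by Theorem 5.1. Taking $u=T_j(x)$ in (1) gives $\|x_j-T_j(x)\|^2\le0$ for every $j$. □

Condition (7) holds if $T$ is nonexpansive for an $\ell^p$ product norm, $1\le p\le\infty$. It also holds if

$$\|T_i(x)-T_i(y)\|\le\sum_j L_{ij}\|x_j-y_j\|$$

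for a nonnegative matrix $L$ of spectral radius at most one. Indeed, if (7) failed, the vector $d=(\|x_j-y_j\|)_j$ would satisfy $Ld\ge\lambda d$ for some $\lambda>1$. So, for products of bounded closed convex sets in Hilbert spaces, Corollary 6.3 covers both kinds of hypothesis mentioned in the Introduction, and it requires no Lipschitz bound on the couplings. The results of [7,14] allow more general spaces, which the corollary does not cover.

## 7. Conclusions

For norm continuous mappings on finite products of reflexive spaces, the Cartesian $P_0$-property can replace monotonicity in the two basic existence theorems of monotone operator theory. This is so although it gives neither convergence of the Tikhonov trajectory, nor solutions as weak limits, nor a connected solution set. Finitely many penalty terms restore strong convergence.

Three questions remain open. The first is whether (C1) can be weakened to norm-to-weak continuity. The second is whether Corollary 6.3 holds in uniformly convex spaces, where (7) no longer leads to a monotonicity condition. The third is whether the compact boxes in Theorem 5.1, which we obtain by extracting subsequences, can be generated by an implementable method.
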